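# Coverage Bandits Beyond Linear Contexts: The Optimal Regret Decreases with the Action Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a context-aware probabilistic maximum coverage (C-PMC) bandit, an agent sees a context, selects $K$ nodes from a set $\mathcal U$, and is rewarded for the targets in $\mathcal V$ that these nodes randomly cover. For linear models, regret independent of $K$ is known. Neural and misspecified models were left open. We treat an arbitrary model class $\mathcal F$ and show that the optimal regret *decreases* with $K$. We give an algorithm with regret $O(|\mathcal V|\sqrt{|\mathcal U|T\log|\mathcal F|/K})$ at every horizon. It tolerates misspecification and any correlation between targets, and it reads the feedback of only one target per round. When all outcomes are independent, the leading term becomes $K^{-1/4}\sqrt{|\mathcal U||\mathcal V|T\log|\mathcal F|}$. We prove that both rates are optimal up to logarithmic factors. The first rate extends to every monotone submodular reward of independent arms: choosing $K$ of $n$ arms is no harder than an ordinary contextual bandit with $n/K$ arms.**

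## I. Introduction

Probabilistic maximum coverage (PMC) asks for $K$ nodes on one side $\mathcal U$ of a bipartite graph that cover as much weight as possible on the other side $\mathcal V$, when each edge succeeds only with some probability. In content delivery, the two sides are servers and users. In mobile crowdsensing, they are participants and locations. The probabilities are unknown and vary with the circumstances, so they must be learned from context.

Liu et al. [1] formulated this task as the C-PMC bandit. They assume that every probability is linear in a $d$-dimensional feature and prove regret $\tilde O(d\sqrt{|\mathcal V|T})$. Like the work that precedes it [3]–[6], their analysis aims to remove the action size $K$ from the bound. They close by asking about neural network models and misspecification.

Linearity is what lets confidence intervals for one edge shrink after other edges are observed. A general model class offers no such guarantee. The agent must keep sampling every node that might matter, and an error in one node can change the reward by a constant fraction. It is therefore unclear whether independence of $K$ survives.

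We show that more is true. No node can add more than a $1/K$ fraction to the value of an optimal set. Hence the targets that an optimal set leaves uncertain are mostly those that few nodes can reach. The randomness of a node matters mainly where it is one of few options, and this cannot hold for many nodes at once. Exploring each node in proportion to this *leverage* gives regret that falls polynomially in $K$.

### A. Our Contributions

**(1) Model Formulation:** We allow an arbitrary class of mean functions, adaptively chosen contexts and misspecification. We keep the unknown target weights and probabilistic feedback of [1].

**(2) Algorithm Design:** Our algorithm, LEVER, uses a logarithmic barrier weighted by leverage scores. It works with any $\alpha$-approximation oracle, including the greedy algorithm.

**(3) Theoretical Analysis:** We prove upper and lower bounds with two different exponents. Regret that is linear in $|\mathcal V|$ decays as $K^{-1/2}$. Regret at the scale $\sqrt{|\mathcal V|}$ of [1] decays as $K^{-1/4}$.

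**(4) Beyond Coverage:** A variance inequality for submodular functions extends the $K^{-1/2}$ rate to all monotone submodular rewards.

### B. Related Works

PMC bandits come from Chen et al. [2]. Bounds nearly free of $K$ were proved without contexts in [3], [5], and with linear or logistic contexts in [1], [6], [7]. Hwang et al. [8] study combinatorial neural bandits in the tangent-kernel regime, with regret that grows with $K$. Regret that decreases with the assortment size is known in the parametric multinomial logit model [9].

With a general class and $n$ arms, ordinary contextual bandits have regret $O(\sqrt{nT\log|\mathcal F|})$ [10]. The closest result to ours is by Qin and Zhang [11], who treat *additive* semi-bandits. For the average of $K$ arms, their bound is $\tilde O(\sqrt{nT\log|\mathcal F|/K})$. There, each arm moves the reward by at most $1/K$. For independent arms, we obtain the same rate for submodular rewards, where one arm can move the reward by a constant. This is a factor $K$ below their rate for arms of that influence. With the weaker feedback of one scalar, Foster and Rakhlin [12] obtain $1/2$-approximate regret $O(K^{3/2}\sqrt{nT\log|\mathcal F|})$ for submodular rewards.

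Several of our tools are borrowed. Barrier exploration and its iterative computation follow [11], [13], [14]. The tempered posterior is from [15], and eluder counting is from [16]. Our probing step and the idea behind our first lower bound follow Jia et al. [17], who study variance in ordinary contextual bandits. Our leverage scores are related to sensitivity scores [18] and to the Aumann–Shapley value [19].

## II. System Model

Write $n=|\mathcal U|$, $N=|\mathcal V|$ and $A=n/K\ge1$. The arms are the pairs $(u,v)$ and the targets $v$. A missing edge has mean zero.

In round $t$, the environment chooses a context $c_t$ and a mean vector $\mu_t$, possibly as functions of the past. The agent sees $c_t$ and selects any $S_t\subseteq\mathcal U$ with $|S_t|\le K$. Bernoulli outcomes $X_{uv},X_v$ are then drawn with these means. The *feedback at target $v$* consists of $(X_{uv})_{u\in S_t}$, together with $X_v$ if one of these edge outcomes is 1.

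We always assume that, for each fixed $v$, the outcomes $X_v,(X_{uv})_u$ are independent given the past. Different targets may be arbitrarily correlated. *Full independence*, assumed in [1], means that all outcomes are independent given the past. In both cases the expected reward is

$$r(S;\mu)=\sum_{v}\mu_v\,q_v(S),\qquad q_v(S)=1-\prod_{u\in S}(1-\mu_{uv}).$$

The agent has an $\alpha$-approximation oracle for PMC with nonnegative target weights. Greedy gives $\alpha=1-1/e$ [20], and exact maximization gives $\alpha=1$. The regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\alpha\max_{|S|\le K}r(S;\mu_t)-r(S_t;\mu_t)\Big).$$

**Model class.** The agent knows a finite class $\mathcal F$ of maps from contexts to mean vectors, with $|\mathcal F|\ge2$. Section V treats infinite classes. The class is *realizable* if $\mu_t=f^*(c_t)$ for a fixed $f^*\in\mathcal F$.

The class is *$\varepsilon$-misspecified* if some $f^*\in\mathcal F$ has the following property. For every round, action and single target, the divergence $\mathrm{KL}(P\|Q)$ between the true feedback law $P$ and the law $Q$ predicted by $f^*$ is at most $\varepsilon^2$. We take $\varepsilon$ to be known, with $\varepsilon=0$ in the realizable case.

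**Distances.** Let $\mathsf H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. The affinity is $\mathrm{aff}=\sum_x\sqrt{P(x)Q(x)}=1-\mathsf H^2/2$. On product laws, affinity is multiplicative and $\mathsf H^2$ is subadditive. For any function $g$ with values in $[0,1]$,

$$|\mathbb E_Pg-\mathbb E_Qg|\le\mathsf H,\qquad \big|\sqrt{\mathbb E_Pg}-\sqrt{\mathbb E_Qg}\big|\le\mathsf H,\qquad \mathbb E_Pg\le2\mathbb E_Qg+2\mathsf H^2.\tag{1}$$

Let $h(a,b)\le2$ denote $\mathsf H^2$ between Bernoulli laws with means $a$ and $b$. With $q_v$ computed under $\mu$, define

$$D_v(S;\mu,\mu')=\sum_{u\in S}h(\mu_{uv},\mu'_{uv})+q_v(S)\,h(\mu_v,\mu'_v).$$

Under full independence, let $\mathsf H^2(f;c,S)$ compare the laws of the feedback at all targets under $f(c)$ and $f^*(c)$. The *eluder dimension* $\mathfrak d$ is the greatest length, over all $f^*\in\mathcal F$, of a sequence $(f_k,c_k,S_k)$ such that

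$$\sum_{j<k}\mathsf H^2(f_k;c_j,S_j)\le\tfrac1{32}<\mathsf H^2(f_k;c_k,S_k)\quad\text{for every }k.$$

The $f_k$ must be distinct, so $\mathfrak d\le|\mathcal F|$.

**General submodular rewards.** In this variant, the nodes have independent outcomes $Z_u$ in a finite set $\mathcal Z$. Their laws $P_u=f^*(c_t,u)$ are given by some $f^*\in\mathcal F$. The agent observes $Y=\{(u,Z_u):u\in S_t\}$ and earns $R(Y)$. Here $R:2^{\mathcal U\times\mathcal Z}\to[0,1]$ is a known monotone submodular function with $R(\emptyset)=0$. The oracle is for monotone submodular maximization.

## III. Algorithm Design

LEVER (LEVerage-weighted ExploRation) forms an estimate $\hat\mu$ in each round. We write $\hat r$ and $\hat q_v$ for quantities computed from it. The *leverage scores* are

$$\ell_{uv}=\frac{\hat\mu_{uv}}{1+\sum_{u'\in\mathcal U}\hat\mu_{u'v}},\qquad \ell_u=\sum_v\ell_{uv}.$$

They satisfy $\sum_u\ell_u\le N$, however many nodes there are.

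Besides $S_t$, the algorithm chooses a set $W_t\in\mathcal W$ of targets whose feedback it reads. It has two modes.

| Mode | $\mathcal W$ | Weight $\omega_{uv}$ | $\Gamma$ |
|---|---|---|---|
| sparse | all single targets | $\ell_{uv}$ | $nN/K$ |
| full | $\{\mathcal V\}$ | $\sqrt{\ell_u/(nN)}$ | $n/\sqrt K$ |

In both modes $A|\mathcal W|\le\Gamma$ and $\sum_{u,v}\omega_{uv}\le N$, the latter by Cauchy–Schwarz in the full mode. Set

$$B=\log|\mathcal F|+\varepsilon^2T,\qquad \eta=\min\Big\{\tfrac12,\sqrt{\Gamma B/(NT)}\Big\},\qquad \delta=\frac{\eta^2}{30\Gamma}.$$

For a distribution $p$ over pairs $(S,W)$, define smoothed observation rates and a bonus:

$$x_{uv}=\delta+\Pr_p[u\in S,\ v\in W],\qquad x_v=\delta+\mathbb E_p[\hat q_v(S)\,\mathbb I\{v\in W\}],$$

$$b_p(S,W)=\eta\sum_{v\in W}\Big(\sum_{u\in S}\frac{\omega_{uv}}{x_{uv}}+\frac{\hat q_v(S)}{x_v}\Big).$$

For fixed $W$, the function $\hat r+b_p(\cdot,W)$ is a weighted PMC objective with one extra private target per node. The oracle therefore applies to it.

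**Algorithm 1 (LEVER).** Let $\pi_1$ be uniform on $\mathcal F$. In round $t$:

1. **Estimate.** Let $\hat\mu$ be a coordinatewise median of $f(c_t)$ under $f\sim\pi_t$.
2. **Probe (full mode only).** Let $\mathcal F_t=\{f:\pi_t(f)\ge1/(4|\mathcal F|T)\}$. For each ordered pair $f,f'\in\mathcal F_t$, run greedy on the PMC objective $S\mapsto\sum_vD_v(S;f(c_t),f'(c_t))$. If some output has value above $1/2$, play it with $W_t=\mathcal V$ and go to step 5.
3. **Design.** Start from any point mass $p$. Call the oracle on $\hat r+b_p(\cdot,W)$ for each $W\in\mathcal W$, and let $(S',W')$ be the best pair found. Stop if its value is at most $\mathbb E_p\hat r+3\eta N$. Otherwise move a fraction $\delta^2/2$ of $p$ onto $(S',W')$ and repeat.
4. **Play.** With probability $\eta$, play a uniform $K$-set and an independent uniform $W_t$. Otherwise draw $(S_t,W_t)\sim p$, and with probability $1/2$ redraw $W_t$ uniformly.
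5. **Update.** Set $\pi_{t+1}(f)\propto\pi_t(f)\sqrt{L_t(f)}$, where $L_t(f)$ is the likelihood of the feedback at $W_t$ under $f(c_t)$.

## IV. Theoretical Analysis

### A. Main Result

All implied constants are absolute.

**Theorem 1.** *For every $\varepsilon$-misspecified class and every $T$, LEVER in sparse mode satisfies*

$$\mathrm{Reg}(T)=O\Big(N\sqrt{\frac{nT\log|\mathcal F|}{K}}+\varepsilon NT\sqrt{\frac nK}\Big).$$

**Theorem 2.** *For every realizable class, under full independence, LEVER in full mode satisfies*

$$\mathrm{Reg}(T)=O\Big(\frac{\sqrt{nNT\log|\mathcal F|}}{K^{1/4}}+N(1+\mathfrak d)\log(|\mathcal F|T)\Big).$$

**Theorem 3.** *For general submodular rewards, a variant of LEVER satisfies $\mathrm{Reg}(T)=O(\sqrt{nT\log|\mathcal F|/K})$ for every $T$.*

**Theorem 4.** *Let $\alpha=1$ and let $G\ge1$ be an integer. There is an absolute constant $C$ for which the following statements hold. They hold under full independence, with all $\mu_v=1$, for agents that read all feedback and have unlimited computation.*

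*(a) Suppose $n\ge2K$, $N\ge3$ and $T\ge4Gn/K$. There is a class with $\log|\mathcal F|\le G\log(nT)$ such that every agent has regret $\Omega(N\sqrt{nGT/K})$ on some realizable instance.*

*(b) Suppose $K\ge C$, $n\ge3K$, $N\ge CK^3\log n$ and $T\ge GnK$. There is a class with $\log|\mathcal F|\le G\log n$ such that every agent has regret $\Omega(K^{-1/4}\sqrt{nNGT})$ on some realizable instance.*

**Discussions.** By part (a), the realizable bounds of Theorems 1 and 3 are optimal up to $O(\sqrt{\log(nT)})$. In particular, a bound on $\log|\mathcal F|$ alone cannot give the $\sqrt N$ scaling of [1], so some structural term like $\mathfrak d$ is needed in Theorem 2.

In part (b), $\mathfrak d\le n^G$ does not grow with $T$. The leading term of Theorem 2 is therefore optimal up to $O(\sqrt{\log n})$, and the exponent $1/4$ is exact.

The decay in $K$ relies on the freedom to choose any $K$ nodes. If the feasible sets had to contain $K-1$ fixed useless nodes, the problem would be an ordinary contextual bandit. The lower bounds of [3], [4] concern specially chosen feasible families and do not conflict with our results.

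With the greedy oracle, LEVER runs in time polynomial in $n,N,T$ and $|\mathcal F|$.

### B. Regret Analysis

The first two lemmas control estimation.

**Lemma 1** (Feedback divergence)**.** *Suppose $|W|=1$ or full independence holds. Let $D=\sum_{v\in W}D_v(S;\mu,\mu')$. The laws of the feedback at $W$ under $\mu$ and $\mu'$ satisfy $1-\frac32D\le\mathrm{aff}\le e^{-D/6}$.*

*Proof.* See Appendix VII-A. ∎

Let $D^t(\mu')=\sum_{v\in W_t}D_v(S_t;\mu_t,\mu')$, abbreviate $D^t(f)=D^t(f(c_t))$, and put $\Delta_t=\sum_f\pi_t(f)\min\{1,D^t(f)\}$.

**Lemma 2** (Median estimation)**.** *We have $\mathbb E\sum_t\Delta_t\le7B$ and $\min\{1,D^t(\hat\mu)\}\le4\Delta_t$. If $\pi_t\{f:D^t(f)\le1\}\ge3/4$, then $D^t(\hat\mu)\le4\Delta_t$.*

*Proof.* See Appendix VII-B. ∎

**Lemma 3** (Exploration design)**.** *Step 3 stops after $O(\eta^{-1}\delta^{-2}\log(1/\delta))$ iterations. Its output satisfies*

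$$\alpha\max_{S,W}\big(\hat r(S)+b_p(S,W)\big)\le\mathbb E_p\hat r+3\eta N.$$

*Proof.* See Appendix VII-C. ∎

The decay in $K$ comes from the next lemma. Fix a round and drop $t$. Let $S^*$ be an optimal set with exactly $K$ nodes. Write $h_{uv}=h(\mu_{uv},\hat\mu_{uv})$, $h_v=h(\mu_v,\hat\mu_v)$ and $\bar h_v=\sum_{u\in\mathcal U}h_{uv}$. Call $v$ *good* if $\bar h_v\le1$.

**Lemma 4** (Sensitivity at the optimum)**.** *There are numbers $z_v\ge0$, zero unless $v$ is good, with $\sum_vz_v\le5AN$ and $z_v\ell_{uv}\le1$, such that*

$$r(S^*)-\hat r(S^*)\le\underbrace{2\sum_v\sum_{u\in S^*}\sqrt{z_v\ell_{uv}h_{uv}}+\sum_v\hat q_v(S^*)\sqrt{h_v}}_{\mathrm{Err}}+2\sum_v\min\{1,\bar h_v\}.$$

*Proof.* Let $g_v=1-q_v(S^*)$ and $y_v=\mu_vg_v$. We first show that

$$\sum_vy_v\sum_{u\in\mathcal U}\mu_{uv}\le A\,r(S^*)\le AN.\tag{2}$$

By submodularity, every set of $K+1$ nodes has a $K$-subset that keeps a fraction $K/(K+1)$ of its value. So for $u\notin S^*$,

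$$\sum_vy_v\mu_{uv}=r(S^*\cup\{u\})-r(S^*)\le r(S^*)/K.$$

Also, $\sum_{u\in S^*}g_v\mu_{uv}$ is at most the probability that exactly one node of $S^*$ covers $v$, hence at most $q_v(S^*)$. The nodes of $S^*$ thus contribute at most $r(S^*)$ in total. Since $1+(n-K)/K=A$, this proves (2).

For good $v$, set $z_v=y_v(1+\sum_u\hat\mu_{uv})$. Then $z_v\ell_{uv}=y_v\hat\mu_{uv}\le1$. By (1), $z_v\le y_v(3+2\sum_u\mu_{uv})$, so (2) gives $\sum_vz_v\le5AN$.

Next write $\mu_{uv}=\sin^2a$ and $\hat\mu_{uv}=\sin^2\hat a$ with angles in $[0,\pi/2]$. If $a\ge\hat a$, then $\sqrt{h_{uv}}=2\sin\frac{a-\hat a}2$, and

$$\cos\hat a-\cos a=\sqrt{h_{uv}}\,\sin\tfrac{a+\hat a}2\le\sqrt{\hat\mu_{uv}h_{uv}}+h_{uv}/2.$$

If $a<\hat a$, the left side is negative. Let $\hat g_v=1-\hat q_v(S^*)$. Telescoping the products of cosines gives

$$\sqrt{\hat g_v}-\sqrt{g_v}\le\sum_{u\in S^*}\sqrt{\hat\mu_{uv}h_{uv}}+\bar h_v/2.$$

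By (1), the square of the left side is at most $\bar h_v$. Therefore

$$\hat g_v-g_v=2\sqrt{g_v}\big(\sqrt{\hat g_v}-\sqrt{g_v}\big)+\big(\sqrt{\hat g_v}-\sqrt{g_v}\big)^2\le2\sum_{u\in S^*}\sqrt{g_v\hat\mu_{uv}h_{uv}}+2\bar h_v.$$

Target $v$ contributes $\mu_v(\hat g_v-g_v)+(\mu_v-\hat\mu_v)\hat q_v(S^*)$ to $r(S^*)-\hat r(S^*)$. For good $v$, bound the first term using the last display and $\mu_v\le\sqrt{\mu_v}$. For other $v$, bound it by 1. For the second term, use $|\mu_v-\hat\mu_v|\le\sqrt{h_v}$. ∎

The numbers $z_v$ depend on the unknown optimum, but the algorithm never needs them.

**Lemma 5** (Regret of one round)**.** *In a round that does not probe, condition on the past, the context and the mean vector. Let $\bar D_v(S)=\min\{1,D_v(S;\mu,\hat\mu)\}$ and $I=\mathbb E\sum_{v\in W_t}\bar D_v(S_t)$. Then*

$$\alpha\,r(S^*)-\mathbb E\,r(S_t)\le6\eta N+204\,\Gamma I/\eta.$$

*Proof.* The two branches of step 4 that use $p$ each have probability at least $1/4$. Hence

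$$\mathbb E_p\sum_{v\in W}\bar D_v(S)\le4I,\qquad \mathbb E_p\sum_{v\in\mathcal V}\bar D_v(S)\le4|\mathcal W|I\le4\Gamma I.\tag{3}$$

When $\bar h_v>0$, we have $\bar D_v(S)\ge\min\{1,\bar h_v\}\sum_{u\in S}h_{uv}/\bar h_v$. The uniform branch therefore gives

$$\sum_v\min\{1,\bar h_v\}\le A|\mathcal W|I/\eta\le\Gamma I/\eta.\tag{4}$$

Let $Q=\sum_{v\text{ good}}\sum_ux_{uv}h_{uv}+\sum_vx_vh_v$. For good $v$, we have $\sum_{u\in S}h_{uv}\le\bar D_v(S)$. For every $v$, (1) gives

$$\hat q_v(S)h_v\le\min\Big\{2,\ 2q_v(S)h_v+4\sum_{u\in S}h_{uv}\Big\}\le4\bar D_v(S).$$

By (3), it follows that $Q\le3\delta N+20I$. We claim that

$$\mathrm{Err}\le\max_Wb_p(S^*,W)+10\Gamma Q/\eta.\tag{5}$$

In both modes, the AM–GM inequality gives

$$\hat q_v(S^*)\sqrt{h_v}\le\frac1{2|\mathcal W|}\cdot\frac{\eta\hat q_v(S^*)}{x_v}+\frac{|\mathcal W|}{2\eta}x_vh_v.$$

In the sparse mode, $\Gamma=AN$ and

$$2\sqrt{z_v\ell_{uv}h_{uv}}\le\frac{z_v}{10\Gamma}\cdot\frac{\eta\ell_{uv}}{x_{uv}}+\frac{10\Gamma}{\eta}x_{uv}h_{uv}.$$

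Apply this to the good targets. The bonus terms of target $v$ total at most $\big(\frac{z_v}{10\Gamma}+\frac1{2N}\big)b_p(S^*,\{v\})$. These coefficients sum to at most 1, which proves (5).

In the full mode, $x_{uv}=x_u$ does not depend on $v$. Let $\omega_u=\sum_v\omega_{uv}=\sqrt{N\ell_u/n}$. Since $z_v\ell_{uv}\le1$,

$$\sum_vz_v\ell_{uv}\le\sum_v\sqrt{z_v\ell_{uv}}\le\sqrt{5AN\ell_u}=\sqrt5\,\Gamma\omega_u.$$

Cauchy–Schwarz and AM–GM now give

$$2\sum_v\sqrt{z_v\ell_{uv}h_{uv}}\le\frac{\eta\omega_u}{x_u}+\frac{\sqrt5\,\Gamma}{\eta}x_u\sum_{v\text{ good}}h_{uv}.$$

Summing over $u\in S^*$ proves (5) in this mode too.

Combining Lemmas 3 and 4 with (4), (5) and the choice of $\delta$ yields

$$\alpha\,r(S^*)\le\mathbb E_p\hat r+4\eta N+202\,\Gamma I/\eta.$$

By (1), $|\hat\mu_v\hat q_v(S)-\mu_vq_v(S)|\le\sqrt{2\bar D_v(S)}\le\eta+\bar D_v(S)/(2\eta)$. So (3) gives $\mathbb E_p\hat r\le\mathbb E_pr+\eta N+2\Gamma I/\eta$. Finally, $\mathbb E\,r(S_t)\ge\mathbb E_pr-\eta N$. ∎

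*Proof of Theorem 1.* Let $I_t$ be the value of $I$ in round $t$. In the sparse mode $|W_t|=1$, so Lemma 2 gives $\mathbb E\sum_tI_t\le28B$. By Lemma 5, the regret is $O(\eta NT+\Gamma B/\eta)$. If $\eta<1/2$, this is $O(\sqrt{N\Gamma BT})$. If $\eta=1/2$, the trivial bound $NT$ is at most $2\sqrt{N\Gamma BT}$. Substitute $\Gamma=nN/K$. ∎

*Proof of Theorem 2.* Consider a round that does not probe and has $f^*\in\mathcal F_t$. The greedy guarantee gives $D^t(f)\le\frac{1}{2(1-1/e)}<1$ for every $f\in\mathcal F_t$ and every action. Also $\pi_t(\mathcal F_t)\ge3/4$. Lemma 2 then bounds the expected sum of $I_t$ over these rounds by $28\log|\mathcal F|$. As above, they contribute $O(\sqrt{N\Gamma T\log|\mathcal F|})$, where now $\Gamma=n/\sqrt K$.

To count the other rounds, let $\Xi=4|\mathcal F|T$ and $\mathsf H_s^2(f)=\mathsf H^2(f;c_s,S_s)$. Define

$$M_t=\sum_f\prod_{s<t}\sqrt{\frac{L_s(f)}{L_s(f^*)}}\,e^{\mathsf H_s^2(f)/2}=\sum_f\frac{\pi_t(f)}{\pi_t(f^*)}\exp\Big(\tfrac12\sum_{s<t}\mathsf H_s^2(f)\Big).$$

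Since $(1-x)e^x\le1$, this is a nonnegative supermartingale with $M_1=|\mathcal F|$. By Ville's inequality, it stays below $\Xi$ except with probability $1/(4T)$. The exceptional event costs $O(N)$ in expectation. Outside it, $f^*\in\mathcal F_t$ in all rounds, and every $f\in\mathcal F_t$ has $\sum_{s<t}\mathsf H_s^2(f)\le4\log\Xi$.

In a probing round, Lemma 1 shows that the two models have squared Hellinger distance at least $2(1-e^{-1/12})>1/8$. By the triangle inequality, one of them, $f_t$, has $\mathsf H_t^2(f_t)>1/32$.

Assign the probing rounds in order to $\lceil128\log\Xi\rceil$ lists. Put round $t$ in a list whose earlier rounds satisfy $\sum_s\mathsf H_s^2(f_t)\le1/32$. Such a list exists by averaging. Every list has length at most $\mathfrak d$, and every probing round costs at most $N$. ∎

Theorem 3 is proved in Appendix VII-D, and Theorem 4 in Appendices VII-E and VII-F.

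## V. Applications for C-PMC

### A. Mobile Crowdsensing with Neural Models

A participant's route and device affect many locations together, so outcomes at different targets are naturally correlated. Theorem 1 permits this and needs a model of the marginal probabilities only.

An infinite class can be replaced by a uniform $\zeta$-cover with $\zeta=1/(2nNT^2)$. To see this, correct each outcome by an independent random flip so that its mean agrees with the nearest model in the cover. This preserves the independence assumptions and changes each outcome with probability at most $\zeta$. The original and corrected runs agree except with probability $1/T$, so the regret changes by $O(N)$.

Suppose the means come from a neural network with $d$ bounded parameters that is $L$-Lipschitz in those parameters. The cover has $\log|\mathcal F|=O(d\log(2+dLnNT))$. The regret is then $\tilde O(N\sqrt{dnT/K})$, with no assumption on width. This is a statistical guarantee, since the cover has size exponential in $d$.

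If each location is valued by the best reading it receives, or by a concave increasing function of the total quality of its readings, the reward is monotone submodular. Theorem 3 covers these objectives.

### B. Content Delivery

The sparse mode reads at most $K+1$ bits per round, all from one chosen user. By Theorem 4(a), reports from all users improve the worst-case regret by at most a logarithmic factor.

Theorem 2 also gives a new bound in the linear model of [1]. There $\mu_{t,i}=\langle\theta^*,\phi(c_t,i)\rangle$, features and parameters have norm at most 1, and every admissible parameter gives valid probabilities.

**Corollary 1.** *In the linear C-PMC model with adaptively chosen contexts, regret $\tilde O(K^{-1/4}\sqrt{dnNT}+d^2N)$ is achievable.*

*Proof.* Apply Theorem 2 to a $\zeta$-net of the parameter set, for which $\log|\mathcal F|=\tilde O(d)$. Appendix VII-G shows that $\mathfrak d=\tilde O(d)$. ∎

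Up to logarithms, the leading term is below $d\sqrt{NT}$ whenever $n<d\sqrt K$.

## VI. Conclusion

For general model classes, independence of the action size is not the best possible guarantee for coverage bandits. The optimal regret decays as $K^{-1/2}$, and the same rate holds for all monotone submodular rewards of independent arms. Under full independence, the long-horizon term at scale $\sqrt{|\mathcal V|}$ decays as $K^{-1/4}$.

Our lower bounds concern exact regret, and logarithmic gaps remain. It is also open whether our estimation guarantee, which has no dependence on $K$, can be obtained from a standard regression oracle without enumerating the class.

## VII. Appendix

### A. Proof of Lemma 1

Affinities multiply across independent targets, so it suffices to treat one target. Let $P,P'$ be the two laws of its edge outcomes and $q,q'$ the coverage probabilities. Put $s=\sum_{u\in S}h(\mu_{uv},\mu'_{uv})$ and $w=h(\mu_v,\mu'_v)$. The affinity $a_0$ of $P,P'$ lies in $[1-s/2,\,e^{-s/2}]$, and

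$$\mathrm{aff}=a_0-\tfrac w2J,\qquad J=\sum_{x\ne0}\sqrt{P(x)P'(x)}=\tfrac{q+q'}2-\tfrac12\sum_{x\ne0}\big(\sqrt{P(x)}-\sqrt{P'(x)}\big)^2.$$

Thus $J\ge q/2-(1-a_0)$. Since $w\le2$, we get $1-\mathrm{aff}\ge qw/4$. Therefore

$$\mathrm{aff}\le\min\{e^{-s/2},e^{-qw/4}\}\le e^{-(s+qw)/6}.$$

By (1), $J\le(q+q')/2\le\frac32q+s$. This gives $1-\mathrm{aff}\le\frac32(s+qw)$. ∎

### B. Proof of Lemma 2

Let $L_t^*$ be the true likelihood, and let $\tilde M_t=|\mathcal F|^{-1}\sum_f\prod_{s\le t}\sqrt{L_s(f)/L_s^*}$. Condition on everything before the outcomes of round $t$. By Jensen's inequality and Lemma 1,

$$\mathbb E\log\frac{\tilde M_t}{\tilde M_{t-1}}\le\log\sum_f\pi_t(f)e^{-D^t(f)/6}\le-\Delta_t/7.$$

The last step uses $1-e^{-x/6}\ge\min\{1,x\}/7$. Keeping only the term of $f^*$ gives $\mathbb E\log\tilde M_T\ge-\log|\mathcal F|-\varepsilon^2T/2$. This proves the first claim.

The function $h(\mu_{t,i},\cdot)$ increases as its argument moves away from $\mu_{t,i}$ on either side. So for each arm $i$, models of total mass at least $1/2$ have error at least that of the median. If $\{f:D^t(f)\le1\}$ has mass at least $3/4$, then

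$$h(\mu_{t,i},\hat\mu_i)\le4\sum_{f:\,D^t(f)\le1}\pi_t(f)\,h(\mu_{t,i},f(c_t)_i).$$

The coefficients in $D^t$ do not depend on $f$. Summing with these coefficients gives $D^t(\hat\mu)\le4\Delta_t$. If the mass is below $3/4$, then $4\Delta_t\ge1$. ∎

### C. Proof of Lemma 3

Consider the potential

$$\Phi(p)=\mathbb E_p\hat r+\eta\sum_{u,v}\omega_{uv}\log x_{uv}+\eta\sum_v\log x_v.$$

The logarithms have total weight at most $2\eta N$, so $\mathbb E_pb_p\le2\eta N$. The derivative of $\Phi$ toward $(S',W')$ is

$$\hat r(S')+b_p(S',W')-\mathbb E_p[\hat r+b_p].$$

This exceeds $\eta N$ whenever the loop continues. Along the same segment, the second derivative is at least $-2\eta N/\delta^2$. Each step therefore raises $\Phi$ by at least $\eta N\delta^2/4$.

The range of $\Phi$ has length at most $N+2\eta N\log(1+1/\delta)$, which bounds the number of steps. The stated inequality follows from the stopping rule and the oracle guarantee. ∎

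### D. Proof of Theorem 3

Write $R(X\mid Y)=R(X\cup Y)-R(Y)$. Let $r(S)$ be the expected reward, which is monotone submodular in $S$.

**Estimation.** Update $\pi_t$ as in step 5, using all observed outcomes. For each $u$, take the coordinatewise median of the vectors $\sqrt{f(c_t,u)}$ and normalize it to a unit vector $\sqrt{\hat P_u}$. If the median is zero, choose any law. Normalizing at most doubles the distance to $\sqrt{P_u}$.

Put $h_u=\mathsf H^2(P_u,\hat P_u)$ and $\bar h=\sum_{u\in\mathcal U}h_u$. The proof of Lemma 2 gives

$$\mathbb E\sum_t\min\Big\{1,\sum_{u\in S_t}h_u\Big\}=O(\log|\mathcal F|).\tag{6}$$

**Leverage.** Give each pair $a=(u,z)$ an independent exponential clock of rate $\nu(a)=\hat P_u(z)$. Let $\Pi_s$ be the set of pairs whose clocks have rung by time $s$. Define $\ell_u$ as the expected total increase of $R(\Pi_s)$ caused by pairs of node $u$. Then

$$\ell_u=\sum_z\nu(u,z)\int_0^\infty\mathbb E\,R((u,z)\mid\Pi_s)\,ds,\qquad\sum_u\ell_u\le1.$$

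For a fixed set $Y$, let $\Lambda(Y)=\sum_a\nu(a)R(a\mid Y)$. Monotonicity and submodularity give

$$R(a\mid Y)\le R(\Pi_s\mid Y)+R(a\mid\Pi_s),\qquad \mathbb E\,R(\Pi_s\mid Y)\le s\Lambda(Y).$$

Hence $\mathbb E\,R(a\mid\Pi_s)\ge(R(a\mid Y)-s\Lambda(Y))_+$. Integrating over $s$ shows that, for every $Y$ and $u$,

$$\sum_z\nu(u,z)\,R((u,z)\mid Y)^2\le2\Lambda(Y)\,\ell_u.\tag{7}$$

If $\Lambda(Y)=0$, both sides vanish.

**Variance at the optimum.** Assume $\bar h\le1$, and let $Y$ be the true random outcome set of $S^*$. Let $Z'_u\sim P_u$ be independent copies.

For $u\notin S^*$, we have $\mathbb E\,R((u,Z'_u)\mid Y)\le1/K$, as in Lemma 4. For $u\in S^*$, this expectation is at most $r(S^*)-r(S^*\setminus\{u\})$, and these differences sum to at most 1. The sum over all $u$ is thus at most $A$. By (1), $\mathbb E\Lambda(Y)\le2A+2\bar h\le4A$.

For $u\in S^*$, let $\sigma_u^2=\mathrm{Var}(\mathbb E[R(Y)\mid Z_u])$. Let $Y'$ be $Y$ with $Z_u$ replaced by $Z'_u$. Jensen's inequality, symmetry and monotonicity give

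$$\sigma_u^2\le\mathbb E\big(R(Y')-R(Y)\big)_+^2\le\mathbb E\,R((u,Z'_u)\mid Y)^2.$$

Changing the law of $Z'_u$ to $\hat P_u$ by (1) and applying (7), we obtain

$$\sigma_u^2\le16A\ell_u+2h_u.\tag{8}$$

**Sensitivity.** Write $\sqrt{\hat P_u}=\gamma_u\sqrt{P_u}+\xi_u$ with $\xi_u\perp\sqrt{P_u}$. Then $\gamma_u\in[0,1]$ and $\|\xi_u\|^2\le h_u$. Expand

$$\bigotimes_{u\in S^*}\sqrt{\hat P_u}=\psi_0+\psi_1+\psi_2,$$

collecting the terms with zero, one and at least two factors $\xi_u$. The terms are orthogonal, so $\|\psi_1\|^2\le\bar h$ and $\|\psi_2\|^2\le\sum_{k\ge2}\bar h^k/k!\le\bar h^2$.

Let $\tilde R$ denote multiplication by $R-r(S^*)$. It has norm at most 1, and $\langle\tilde R\psi_0,\psi_0\rangle=0$. Therefore

$$\hat r(S^*)-r(S^*)=2\langle\tilde R\psi_0,\psi_1\rangle+2\langle\tilde R\psi_0,\psi_2\rangle+\langle\tilde R(\psi_1+\psi_2),\psi_1+\psi_2\rangle.$$

By Cauchy–Schwarz in each coordinate, $|\langle\tilde R\psi_0,\psi_1\rangle|\le\sum_{u\in S^*}\sigma_u\sqrt{h_u}$. The last two terms total at most $4\bar h$ in absolute value. With (8),

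$$r(S^*)-\hat r(S^*)\le8\sum_{u\in S^*}\sqrt{A\ell_uh_u}+7\bar h.\tag{9}$$

**Regret.** Run steps 3 and 4 with $N=1$, $\Gamma=A$ and no choice of $W$. Use $x_u=\delta+\Pr_p[u\in S]$ and $b_p(S)=\eta\sum_{u\in S}\ell_u/x_u$. Lemma 3 holds with the barrier $\eta\sum_u\ell_u\log x_u$.

Let $I=\mathbb E\min\{1,\sum_{u\in S_t}h_u\}$. As in (4), $\min\{1,\bar h\}\le AI/\eta$. If $\bar h>1$, the regret of the round is at most $1\le AI/\eta$.

Otherwise $\sum_ux_uh_u\le\delta+2I$, and $\mathbb E_p|\hat r-r|\le\sqrt{2I}$ by (1). Insert

$$8\sqrt{A\ell_uh_u}\le\eta\ell_u/x_u+16Ax_uh_u/\eta$$

into (9) and apply Lemma 3. The round has regret $O(\eta+AI/\eta)$. Summing with (6), as for Theorem 1, proves the bound.

**Computation.** Each $\ell_u$ is the mean of a $[0,1]$ variable that can be sampled, and these variables sum to at most 1. Replace $\ell_u$ by its empirical mean plus $1/n$, so that the total weight is at most 2. Replace $\hat r$ by an empirical average, which is monotone submodular. With polynomially many samples, except with probability $1/T$, the new weights dominate the $\ell_u$ and the new objective is $\eta$-accurate on all feasible sets. This adds $O(\eta+1/T)$ per round. With greedy, the running time is polynomial in $n,|\mathcal Z|,T$ and $|\mathcal F|$. ∎

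### E. Proof of Theorem 4(a)

Let $N_1=\lfloor N/3\rfloor$. There are $K$ *safe* nodes. Each covers each of the first $N_1$ targets with probability $1/K$. Adding a safe node to an action therefore gains between $N_1/(eK)$ and $N_1$. The other $n-K$ nodes are *risky*.

Take $G$ groups of $M=\lceil\sqrt{T/(AG)}\rceil$ contexts. Show each context $\tau=\lfloor T/(GM)\rfloor=\Omega(\sqrt{AT/G})$ times, and fill any remaining rounds with a context that has no edges.

In each group, one of the $L=M(n-K)$ pairs of a context and a risky node is the *prize*. In that context, that node surely covers the other $N-N_1$ targets. All other risky pairs cover nothing. The class consists of all choices of prizes, so $|\mathcal F|=L^G\le(nT)^G$.

Each useless risky node in an action costs at least $N_1/(eK)$, since it could be replaced by a safe node. Missing the prize in its context costs at least $N-2N_1\ge N/3$.

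Draw the prizes independently and uniformly. Fix one group, the other prizes and the agent's randomness. Run the agent with no prize in this group, and order its $L$ pairs by first trial, with untried pairs last. The true run agrees with this run until the prize is tried.

With probability at least $1/2$, the prize comes after the first $\lfloor L/2\rfloor$ pairs. In that case, either it is never tried or all those pairs are tried. The expected regret in the group is at least

$$\frac12\min\Big\{\frac{\tau N}3,\ \Big\lfloor\frac L2\Big\rfloor\frac{N_1}{eK}\Big\}=\Omega\big(N\sqrt{AT/G}\big).$$

Sum over the $G$ groups. ∎

### F. Proof of Theorem 4(b)

We build $\Omega(n)$ *special* nodes. Each is noisy on a $\Theta(K^{-1/2})$ fraction of the targets and belongs to an optimal action. No nearly optimal action contains two of them. Throughout, $K$ is larger than an absolute constant.

**Step 1: an idealized instance.** Set

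$$\kappa=K^{-1/2},\qquad s=\Big\lceil\frac{\log(1/\kappa)+10}{\kappa}\Big\rceil,\qquad\rho=e^{-\kappa s},\qquad\lambda=\frac{\kappa\rho}2.$$

Then $e^{-11}\kappa\le\rho\le e^{-10}\kappa$ and $\lambda=\Theta(1/K)$. Take $M=\lfloor(n-K)/2\rfloor\ge K$ special nodes and $M$ *helper* nodes.

Choose $s$-sets of helpers $H_1,\dots,H_M$ with pairwise intersections at most $K^{1/4}$. Random sets suffice. Indeed, for $j=\lceil K^{1/4}\rceil$, two of them share at least $j$ helpers with probability at most $(es^2/(jM))^j\le M^{-j/5}<M^{-2}$.

A random target has a type $\chi$, which contains each helper independently with probability $1-e^{-\kappa}$. The helpers in $\chi$ cover it surely. Special node $i$ covers it with probability $1/2$ if $\chi\cap H_i=\emptyset$. It has no other edges.

For helpers $H$ and special nodes $J$, put $m=|H|+|J|$ and

$$\mathcal L(H,J)=\lambda m+\Pr[\text{the target is not covered}].$$

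Let $\mathcal L_0=\mathcal L(H_i,\{i\})=\lambda(s+1)+\rho/2$. We claim that

$$\mathcal L(H,J)-\mathcal L_0\ge\begin{cases}\rho/4,&|J|=0,\\0,&|J|=1,\\\lambda/2,&|J|\ge2.\end{cases}\tag{10}$$

Define $a_i=-\log(1-\frac12\rho e^{\kappa|H_i\cap H|})$. Then $a_i\le\min\{\log2,\ \rho e^{\kappa|H_i\cap H|}\}$. Let $\beta=\sum_{i\in J}(a_i-\kappa)$ and $\beta_0=\log2-\kappa$.

Condition on $\chi\cap H=\emptyset$. The miss probabilities $1-\frac12\mathbb I\{\chi\cap H_i=\emptyset\}$ are increasing in $\chi$ and have conditional means $e^{-a_i}$. By Harris's inequality [21], the mean of a product of nonnegative increasing functions of independent bits is at least the product of their means. So the target is missed with probability at least $e^{-\kappa m-\beta}$. Using $e^{-x}\ge1-x$,

$$\mathcal L(H,J)\ge\lambda m+\frac\rho2e^{-\kappa(m-s-1)-(\beta-\beta_0)}\ge\mathcal L_0+\frac\rho2(\beta_0-\beta).$$

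This proves the first two cases of (10).

Let $|J|\ge2$. If $m>s+1+2/\kappa$, the term $\lambda m$ alone proves the claim. Otherwise $|H|\le s+2/\kappa$, and it suffices to show $\beta\le\beta_0-\kappa/2$.

Call $i\in J$ *heavy* if $|H_i\cap H|\ge9/\kappa$. Any other $i\in J$ has $a_i\le\kappa/e$ and contributes at most $-\kappa/2$ to $\beta$. This settles the case of at most one heavy node. If there are at least two, the small intersections give three facts.

- Every heavy $i$ has $|H_i\cap H|\le|H|-9/\kappa+K^{1/4}\le s-6/\kappa$, so $a_i\le e^{-6}$.
- At most one has $|H_i\cap H|>0.6s$, because $1.2s-K^{1/4}>|H|$. The others have $a_i\le\rho^{0.4}$.
- There are fewer than $k=\lceil\log K\rceil$ heavy nodes, because $9k/\kappa-k^2K^{1/4}>|H|$.

Hence $\beta\le e^{-6}+k\rho^{0.4}\le\beta_0-\kappa/2$. This proves (10).

**Step 2: a finite instance with exact ties.** Sample $N_0=\lfloor N/2\rfloor$ target types, and let $\xi=\lambda/20$. There are at most $(n+1)^K$ actions, and $N\ge CK^3\log n$. By Hoeffding's inequality, some sample makes every action's expected uncovered fraction accurate to within $\xi$. Fix such a sample. In particular, the set $B_i$ of sampled targets adjacent to special node $i$ has size at most $2\rho N_0$.

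Add $K$ *filler* nodes, each with $\lceil\lambda N_0\rceil$ private targets and expected reward exactly $\lambda N_0$. If $m\le K$, completing $(H,J)$ with $K-m$ fillers gives a reward within $\xi N_0$ of $N_0(1+K\lambda-\mathcal L(H,J))$.

Let $V_i$ be the best reward among actions whose only special node is $i$, and let $V^*=\max_iV_i$. By (10), $V^*-V_i\le2\xi N_0$. Add a common block of $\lceil2\xi N_0\rceil\le3\xi N_0$ targets, and let node $i$ cover $V^*-V_i$ of them in expectation. We have used at most $n$ nodes and $N$ targets. Leave the rest isolated.

By (10), this *base instance* has the following properties.

- Its optimum is $V^*$, and for every $i$ some optimal action has $i$ as its only special node.
- Every action with at least two special nodes has reward at most $V^*-(\lambda/2-5\xi)N_0=V^*-\lambda N_0/4$.
- In the optimal action for $i$, the marginal contribution of $i$ on $B_i$ is at least $(\rho/4-5\xi)N_0\ge\rho N_0/8$.

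**Step 3: hiding a better node.** Let $\tau=\lfloor T/G\rfloor\ge nK$, and set

$$\Delta^2=\frac{M}{48\tau\rho N_0},\qquad g=\frac{\Delta\rho N_0}8.$$

The assumptions give $\Delta\le\kappa/(16K)$, so $8g\le\lambda N_0/(8K)$. *Instance $i$* raises the probabilities of node $i$ on $B_i$ from $1/2$ to $(1+\Delta)/2$.

Its optimum is at least $V^*+g$, and no action gains more than $8g$. Thus actions without $i$ have regret at least $g$. Actions with at least two special nodes, which we call *crowded*, have regret at least $\lambda N_0/8\ge8Kg$.

Show each of $G$ contexts for $\tau$ rounds, padding as in part (a). Each context independently receives a uniform instance $i$. The class has size $M^G\le n^G$.

Fix one context and the instances of the others. Stop when $\lceil\tau/K\rceil$ crowded actions have been played in this context, or when its rounds end. Let $T_i$ count the plays of $i$ in this context up to that time. Then $\sum_iT_i\le\tau+K\lceil\tau/K\rceil\le3\tau$.

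Let $\mathcal E_i$ be the event that the crowded limit is reached or $T_i\le\tau/2$. On $\mathcal E_i$, the regret in instance $i$ is at least $g\tau/2$.

Let $\mathbb P_0$ and $\mathbb P_i$ be the laws of the stopped history under the base instance and instance $i$. By Markov's inequality, $\frac1M\sum_i\mathbb P_0(\mathcal E_i^c)\le6/M$. Each changed edge has KL divergence $-\frac12\log(1-\Delta^2)\le\Delta^2$. The chain rule gives

$$\frac1M\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{3\tau}M\cdot2\rho N_0\Delta^2=\frac18.$$

By Pinsker's and Jensen's inequalities, $\frac1M\sum_i\mathbb P_i(\mathcal E_i)\ge3/4-6/M\ge1/2$. Summing over contexts, the expected regret is at least

$$\frac{Gg\tau}4=\Omega\big(G\sqrt{M\tau\rho N_0}\big)=\Omega\big(K^{-1/4}\sqrt{nNGT}\big).\qquad∎$$

### G. The Eluder Dimension of Linear Classes

We use $h(a,b)\asymp(a-b)^2/(\min\{a,1-a\}+|a-b|)$, which follows by rationalizing the two square-root differences. We read $0/0$ as 0.

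Take an eluder sequence of length $m$ with parameters $\theta_k$, and put $w_k=\theta_k-\theta^*$. For its $j$-th context and action, let $p_i$ be the true observation probability of arm $i$, let $\phi_i$ be its feature, and let $\sigma_i=\min\{\mu_i,1-\mu_i\}$. Define

$$\Psi_j(w)=\sum_ip_i\frac{\langle w,\phi_i\rangle^2}{\sigma_i+|\langle w,\phi_i\rangle|}.$$

By Lemma 1, $\Psi_k(w_k)\ge c$ for an absolute constant $c>0$, and $\sum_{j<k}\Psi_j(w_k)=O(1)$. Scale each $w_k$ down until $\Psi_k(w_k)=c$. This preserves the second property.

For each $j$, put $s_i=\langle w_j,\phi_i\rangle/(\sigma_i+|\langle w_j,\phi_i\rangle|)$ and $g_j=\sum_ip_is_i\phi_i$. Then $\langle g_j,w_j\rangle=c$ and $\|g_j\|\le2KN$.

For $k>j$, let $y=\sum_ip_i|s_i\langle w_k,\phi_i\rangle|$. Cauchy–Schwarz gives

$$y^2\le\Psi_j(w_k)\sum_ip_is_i^2\big(\sigma_i+|\langle w_k,\phi_i\rangle|\big)\le\Psi_j(w_k)(c+y).$$

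Since $\Psi_j(w_k)=O(1)$, we get $y=O(1)$ and then $\langle g_j,w_k\rangle^2=O(\Psi_j(w_k))$.

Let $\Sigma_k=I_d+\sum_{j<k}g_jg_j^\top$. We have $\|w_k\|_{\Sigma_k}=O(1)$, so $\|g_k\|_{\Sigma_k^{-1}}=\Omega(1)$. The determinant thus grows by a constant factor at every step, while $\det\Sigma_{m+1}\le(1+4mK^2N^2)^d$. Hence $m=O(d\log(2dKN))$. ∎
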